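# Mapping Language Models to Fourth Order via the Corrected Log-Likelihood Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

Oyama et al. (2025a) showed that squared distances between centered log-likelihood vectors approximate the Kullback-Leibler (KL) divergence with a third-order error, provided that all models are close to the data distribution on whole texts. We require closeness only token by token, and we lower the error. Consider texts of $n$ tokens, a token-level discrepancy $\lambda$, and a memory time $\tau\le n$, with $\tau\lambda^2$ small. A regression on the same log-likelihood matrix gives coordinates that reproduce the symmetrized KL divergence with error $O(n\sqrt\tau\lambda^2\lambda_*+n\tau\lambda^4)$, where $\lambda_*\le\lambda$ is the discrepancy of a single anchor model. This rate is minimax optimal. We also show that the least multiplicative distortion of a Euclidean model map is $1+\Theta(\tau\lambda^2)$, whatever the text length.

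## 1 Introduction

A model map places language models in a Euclidean space so that squared distances reflect divergences. Oyama et al. (2025a) build one from the log-likelihoods $\ell_i(x)=\log p_i(x)$ of texts drawn from an unknown distribution $p_0$. Their main theorem assumes that $\ell_i-\ell_0$ is of order $\lambda\to0$ and concludes that

$$2\,\mathrm{KL}(p_i,p_j)=\mathrm{Var}_{p_0}(\ell_i-\ell_j)+O(\lambda^3).\tag{1}$$

Two questions remain. First, (1) is an expansion around zero divergence, whereas one bit per byte on their texts is about 674 nats. Does a similar formula hold for long texts? Second, is the third-order error necessary, or do better coordinates exist?

We answer both with matching upper and lower bounds (Table 1). The divergences are of order up to $n\lambda^2$, which may be arbitrarily large. Our corrected coordinates need no additional model evaluations. Their error is of fourth order when one anchor model is close enough to $p_0$, for example when it generated the corpus.

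| Coordinates | Closeness | Target | Worst-case error |
|---|---|---|---|
| Log-likelihood vector (Oyama et al., 2025a) | whole text | $2\,\mathrm{KL}$ | $O(\lambda^3)$ |
| Log-likelihood vector (Theorem 1) | per token | $2\,\mathrm{KL}$ | $\Theta(n\sqrt\tau\lambda^3)$ |
| Corrected vector (Theorems 2 and 3) | per token | $J$ | $\Theta(n\sqrt\tau\lambda^2\lambda_*+n\tau\lambda^4)$ |
| State-weighted vector (Theorem 4) | per token | $J$ | factor $1+\Theta(\tau\lambda^2)$ |

*Table 1: Errors apart from sampling noise. $J$ is the symmetrized KL divergence. The first row is the case $n=\tau=1$ of the second.*

Later studies of model maps continue to use approximation (1). Square-root coordinates are accurate for nearby distributions but saturate on long texts, and the known exact embeddings of $J$ use an indefinite metric (see Appendix A).

Section 2 presents the coordinates computed from the log-likelihood matrix. Section 3 gives a map with a small relative error for every pair. Section 4 shows that these rates cannot be improved. All proofs are in the appendices.

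## 2 Mapping Language Models on Long Texts

Sections 2.1 and 2.2 describe the setting. Section 2.3 extends (1), and Sections 2.4 and 2.5 lower its error. Throughout, $c,C>0$ and the constants in $O(\cdot)$ are absolute, and may change between occurrences.

### 2.1 Autoregressive language models

A text is a sequence $x=(y_1,\dots,y_n)$ over a finite vocabulary, with prefixes $y^t$. The models $p_1,\dots,p_K$, with $K\ge2$, and the data distribution $p_0$ have positive next-token probabilities. Unmarked expectations are under $p_0$. We write

$$J(p,p')=\mathrm{KL}(p,p')+\mathrm{KL}(p',p).$$

The corpus $D$ consists of $N$ independent texts from $p_0$. We observe the $K\times N$ matrix of their log-likelihoods. Centering its rows and columns gives the coordinates $\boldsymbol q_i$ of Oyama et al., and $\|\boldsymbol q_i-\boldsymbol q_j\|^2/N$ is the sample variance of $\ell_i-\ell_j$.

### 2.2 Token-level closeness and memory time

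**Closeness.** For a function $g(y\mid y^{t-1})$, define

$$\|g\|_{\rm tok}=\inf\Bigl\{a>0:\ \mathbb E_{y\sim p_0(\cdot\mid y^{t-1})}\,e^{|g(y\mid y^{t-1})|/a}\le2\ \text{ for every prefix}\Bigr\}.$$

Let $b_i=\log p_i(y\mid y^{t-1})-\log p_0(y\mid y^{t-1})$. We assume $\|b_i\|_{\rm tok}\le\lambda$ for all $i$, which permits large errors on rare tokens. We put $\delta_{ij}=\|b_i-b_j\|_{\rm tok}\le2\lambda$.

**Memory time.** A *state* is a summary of the prefix with two properties. The next state is a function of the current state and the next token, and the next-token probabilities of $p_0,\dots,p_K$ are functions of the state. These functions may depend on $t$.

An integer $1\le\tau\le n$ is a *memory time* if the following holds for every $0\le t\le n-\tau$. Starting from any two states at time $t$, the laws under $p_0$ of the state at time $t+\tau$ are within total variation distance $1/2$.

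This excludes no model, because the whole prefix is a state and $\tau=n$ is always a memory time. Treating a whole text as one token gives $n=\tau=1$, the setting of (1). That case also covers variable lengths and different tokenizers.

### 2.3 Kullback-Leibler divergence

**Theorem 1.** *If $\tau\lambda^2\le c$, then for all $i,j$,*

$$\bigl|2\,\mathrm{KL}(p_i,p_j)-\mathrm{Var}(\ell_i-\ell_j)\bigr|\le C\,n\delta_{ij}^2\,\sqrt\tau\lambda .$$

Thus the error per token does not grow with $n$, and it is smaller for pairs that are close to each other. The proof is in Appendix B.

### 2.4 Corrected model coordinates

Fix an *anchor* $\ell_*=\sum_i\alpha_i\ell_i$, where $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. Its discrepancy is

$$\lambda_*=\Bigl\|\sum_i\alpha_ib_i\Bigr\|_{\rm tok}\le\lambda .$$

The anchor may be the most accurate model or an average of models. If the corpus is generated by one of the models and that model is the anchor, then $\lambda_*=0$.

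Let $\beta_i=\ell_i-\ell_*-\mathbb E(\ell_i-\ell_*)$. Let $\Pi$ be the orthogonal projection in $L^2(p_0)$ onto the span of $\beta_1,\dots,\beta_K$. The *corrected coordinates* are

$$z_i=\beta_i+\tfrac14\,\Pi(\beta_i^2).\tag{2}$$

**Theorem 2.** *If $\tau\lambda^2\le c$, then for all $i,j$,*

$$\bigl|J(p_i,p_j)-\mathbb E(z_i-z_j)^2\bigr|\le C\,n\delta_{ij}^2\bigl(\sqrt\tau\lambda_*+\tau\lambda^2\bigr).$$

*The same bound holds for $\bigl|2\,\mathrm{KL}(p_i,p_j)-\mathbb E(z_i-z_j)^2-\tfrac16\mathbb E(\beta_i-\beta_j)^3\bigr|$.*

The third-order error of the entire map is now governed by the anchor alone. The projection matters on long texts. The second moment of $\beta_i^2$ can be of order $n^2\lambda^4$, but that of $\Pi(\beta_i^2)$ is $O(n\tau\lambda^4)$ for every $K$.

### 2.5 Estimation from the log-likelihood matrix

Let $\hat{\boldsymbol\beta}_i=\boldsymbol q_i-\sum_j\alpha_j\boldsymbol q_j$, and let $\hat{\boldsymbol\beta}_i^2$ be its entrywise square. Given a tolerance $\eta\ge0$, let $\boldsymbol h_i$ be the shortest vector $\boldsymbol h\in\mathbb R^N$ satisfying

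$$\bigl|\hat{\boldsymbol\beta}_j^\top(\boldsymbol h-\hat{\boldsymbol\beta}_i^2)\bigr|\le N\eta\qquad(j=1,\dots,K).\tag{3}$$

This is the fitted vector of a Lasso regression, written in dual form (Osborne et al., 2000). Set $\hat{\boldsymbol z}_i=\hat{\boldsymbol\beta}_i+\boldsymbol h_i/4$.

**Theorem 3.** *Let $\tau\lambda^2\le c$, $0<\rho<1$, and $\zeta:=\log^8(6K^2/\rho)/\sqrt N\le1$. Take $\eta\ge C\zeta\,n\lambda^2(1+\sqrt n\lambda)$. With probability at least $1-\rho$, all pairs satisfy*

$$\bigl|J(p_i,p_j)-\|\hat{\boldsymbol z}_i-\hat{\boldsymbol z}_j\|^2/N\bigr|\le Cn\lambda^2\bigl(\sqrt\tau\lambda_*+\tau\lambda^2\bigr)+C\eta .$$

The method uses $KN$ model evaluations, and $N$ need only grow polylogarithmically in $K$. Theorems 2 and 3 are proved in Appendix C.

## 3 A Model Map with Optimal Relative Error

An additive bound says little about two models that differ only in rare contexts. For such pairs, the log-likelihood vector can be wrong by an unbounded factor.

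For example, let $p_0$ emit fair bits, and let the state be the length of the current run of ones, so that $\tau=1$. Let $p$ emit ones independently with probability $(1+\gamma)/2$, for a small $\gamma>0$. Let $p'$ equal $p$, except that its last bit is fair after $n-1$ ones. Then $J(p,p')/\mathrm{Var}(\log p-\log p')\ge c(1+\gamma)^{n-1}$.

Suitable coordinates avoid this problem. Say that a map $\Phi$ has *distortion at most $A$* if, after rescaling, every pair satisfies

$$\|\Phi(p)-\Phi(p')\|^2\le J(p,p')\le A\,\|\Phi(p)-\Phi(p')\|^2 .$$

For $\lambda\le1$, let $\mathcal M$ be the set of all models that use the given state and whose next-token log-probabilities are everywhere within $\lambda$ of those of $p_0$.

**Theorem 4.**

*(a) If $\tau\lambda^2\le c$, an explicit Euclidean map of $\mathcal M$ has distortion at most $1+C\tau\lambda^2$.*

*(b) For any value of $\tau\lambda^2$, the same distortion is attainable on the set of $p\in\mathcal M$ for which the memory-time condition also holds with $p$ in place of $p_0$.*

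The map in (a) weights each state by the square root of its probability under the model. It then subtracts a term that predicts the model's future discrepancy from $p_0$. This term cancels the first-order error caused by the weights. The construction and proof are in Appendix D.

## 4 Optimality of the Error Rates

**Theorem 5.** *Let $1\le\tau\le n$ and $0<\lambda\le1$. The following examples exist. In each, all models satisfy $|b_i|\le\lambda$, $\|b_i\|_{\rm tok}\le\lambda$, and the memory-time condition.*

*(a) There are three models such that any three points in a Hilbert space have a squared distance differing from the corresponding $J$ by at least $c\,n\lambda^2\min\{1,\tau\lambda^2\}$.*

*(b) There is a finite family on which every Hilbert-space map has distortion at least $1+c\tau\lambda^2$.*

*(c) Let $\tau\lambda^2\le1$ and $0<\lambda_*\le\lambda$. There are two triples $(p_0,p_1,p_2)$ with $\|b_1\|_{\rm tok}\le\lambda_*$ in which $(\ell_1,\ell_2)$ has the same law under $p_0$, but whose values of $J(p_1,p_2)$ differ by at least $c\,n\sqrt\tau\lambda^2\lambda_*$.*

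*(d) Let $\tau\lambda^2\le c$. There is a pair with $p_1=p_0$ for which both $J(p_1,p_2)-\mathrm{Var}(\ell_1-\ell_2)$ and $\mathrm{KL}(p_2,p_1)-\mathrm{KL}(p_1,p_2)$ are at least $c\,n\sqrt\tau\lambda^3$.*

The proof is in Appendix E. In (a), we may add $p_0$ as a fourth model and use it as the anchor. In (c), the anchor is $p_1$, and any rule based on the log-likelihood matrix errs by half the gap on one of the triples with probability at least $1/2$, whatever $N$ is.

Hence, for $K\ge4$ and $\tau\lambda^2\le c$, the minimax error of a Euclidean map computed from this matrix with unlimited data is

$$\Theta\bigl(n\sqrt\tau\lambda^2\lambda_*+n\tau\lambda^4\bigr).$$

Part (a) also shows that an error $o(n\lambda^2)$ requires $\tau\lambda^2\to0$. Part (b) matches Theorem 4. Part (d) shows that Theorem 1 is sharp even when $\lambda_*=0$, so the correction is a strict gain. It also shows that no symmetric formula beats Theorem 1 for the directed divergence, which explains the cubic term in Theorem 2.

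## 5 Conclusion

Model maps need closeness only over one memory time. Correcting the log-likelihood vector by its projected square attains the best additive error available from the log-likelihood matrix. State-weighted coordinates attain the best order of relative error available to any Euclidean map.

## Limitations

- We report no experiments and have not checked whether $\tau\lambda^2$ is small for current models. With unrestricted attention, $\tau$ may equal $n$.
- The fourth-order rate in Theorem 2 needs $\lambda_*=O(\sqrt\tau\lambda^2)$. By Theorem 5(c), this is unavoidable when only the matrix is observed.
- We do not claim that the constants or the sampling term in Theorem 3 are optimal.
- The map in Theorem 4 uses the transition probabilities of $p_0$ and of each model. Its dimension can be exponential in $\tau$ or larger.

## References

- S. Amari and H. Nagaoka. 2000. *Methods of Information Geometry*. AMS.
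- D. Andrieux. 2024. Geometric foundation of nonequilibrium transport: A Minkowski embedding of Markov dynamics. arXiv:2404.11238.
- A. Bhattacharya, P. Kar, and M. Pal. 2009. On low distortion embeddings of statistical distance measures into low dimensional spaces. arXiv:0909.3169.
- L. Birgé and P. Massart. 1998. Minimum contrast estimators on sieves: Exponential bounds and rates of convergence. *Bernoulli*, 4.
- D. L. Burkholder. 1973. Distribution function inequalities for martingales. *Ann. Probab.*, 1.
- J. E. Cohen, Y. Iwasa, G. Rautu, M. B. Ruskai, E. Seneta, and G. Zbăganu. 1993. Relative entropy under mappings by stochastic matrices. *Linear Algebra Appl.*, 179.
- Y. Hafouta and B. Williams. 2025. Limit theorems for inhomogeneous $\phi$-mixing Markov chains. arXiv:2510.15323.
- J. Hájek. 1968. Asymptotic normality of simple linear rank statistics under alternatives. *Ann. Math. Statist.*, 39.
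- M. Hayashi and S. Watanabe. 2016. Information geometry approach to parameter estimation in Markov chains. *Ann. Statist.*, 44.
- T. Kaji. 2026. The Hellinger bounds on the Kullback-Leibler divergence and the Bernstein norm. arXiv:2601.17860.
- S. Kakade and J. Langford. 2002. Approximately optimal approximate reinforcement learning. *ICML*.
- R. Kishino, Y. Takase, M. Oyama, H. Yamagiwa, and H. Shimodaira. 2025. Establishing a scale for Kullback-Leibler divergence in language models across various settings. arXiv:2505.15353.
- J. Lee, Y. Jedra, A. Proutière, and S.-Y. Yun. 2025. Near-optimal clustering in mixture of Markov chains. arXiv:2506.01324.
- S. V. Nagaev. 1957. Some limit theorems for stationary Markov chains. *Theory Probab. Appl.*, 2.
- M. R. Osborne, B. Presnell, and B. A. Turlach. 2000. On the LASSO and its dual. *J. Comput. Graph. Statist.*, 9.
- M. Oyama, H. Yamagiwa, Y. Takase, and H. Shimodaira. 2025a. Mapping 1,000+ language models via the log-likelihood vector. *ACL*. arXiv:2502.16173.
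- M. Oyama et al. 2025b. Likelihood variance as text importance for resampling texts to map language models. arXiv:2505.15428.
- M. Oyama, Y. Takase, and H. Shimodaira. 2026. Language model maps for prompt-response distributions via log-likelihood vectors. arXiv:2603.18593.
- K. N. Quinn et al. 2018. Visualizing probabilistic models: Intensive principal component analysis. arXiv:1810.02877.
- M. Raginsky. 2016. Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels. *IEEE Trans. Inf. Theory*, 62.
- E. Rio. 2009. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 22.
- H. Shimodaira. 1993. A model search technique based on confidence set and map of models. *Proc. Inst. Statist. Math.*, 41.
- H. K. Teoh et al. 2019. Visualizing probabilistic models in Minkowski space with intensive symmetrized Kullback-Leibler embedding. arXiv:1912.06039.

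## A Related Work

**Model maps.** The idea goes back to Shimodaira (1993). Approximation (1) has since been used for resampling texts (Oyama et al., 2025b), comparing checkpoints (Kishino et al., 2025), and mapping prompt-response distributions (Oyama et al., 2026). We know of no later work that lowers its error or makes it uniform in text length. Like Oyama et al. (2025a), we work in the exponential family spanned by the models.

**Embeddings of divergences.** Comparisons of KL divergence with Hellinger distance are classical (Birgé and Massart, 1998), and Kaji (2026) characterizes when they hold up to constants. For $n=1$, Theorem 4 is such a comparison. Hellinger distance saturates on large samples (Quinn et al., 2018). Teoh et al. (2019) and Andrieux (2024) embed $J$ exactly, but in Minkowski space. Lee et al. (2025) weight transition probabilities by square roots of state probabilities, as we do. Our subtracted term is what brings the distortion to $1+O(\tau\lambda^2)$. Bhattacharya et al. (2009) use asymmetry and failures of the triangle inequality as obstructions to embedding.

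**Techniques.** Formula (2) is motivated by normal coordinates for the Fisher metric, whose connection is given by the third cumulant (Amari and Nagaoka, 2000). The link between divergence rates and asymptotic variance for Markov chains is known (Hayashi and Watanabe, 2016). Lemma 2 is a quantitative form of the transfer-operator method (Nagaev, 1957; Hafouta and Williams, 2025). Lemma 3 adapts the projection of Hájek (1968), and (14) is a performance-difference identity (Kakade and Langford, 2002).

## B Theory of Model Coordinates for Long Texts

We prove Theorem 1 together with the finer expansion needed for Theorem 2. Put $\varepsilon=\sqrt\tau\lambda$. In Appendices B and C, $\varepsilon$ is below a small absolute constant.

### B.1 Blocks and additive functions

Split the text into $M=\lceil n/\tau\rceil\le2n/\tau$ blocks $w_1,\dots,w_M$. All have length $\tau$, except that the first may be shorter. Let $s_k$ be the state after block $k$, and define

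$$R_kf(s)=\mathbb E[f(s_k)\mid s_{k-1}=s],\qquad \operatorname{osc}f=\max_{s,s'}|f(s)-f(s')|.$$

Coupling gives $\operatorname{osc}(R_kf)\le\frac12\operatorname{osc}f$, also for complex $f$. For $k=1$ this is trivial, since the initial state is unique.

An *additive function* is a sum $G=\sum_kG_k(s_{k-1},w_k)$, taken together with its decomposition. Its norm is

$$\|G\|_{\rm blk}=\inf\bigl\{a>0:\ \mathbb E[e^{|G_k|/a}\mid s_{k-1}=s]\le2\ \text{ for all }k,s\bigr\}.$$

The conditional $L^r$ norms of $G_k$ are at most $Cr\|G\|_{\rm blk}$. Write $B_i=\ell_i-\ell_0$ and $B_*=\ell_*-\ell_0$.

**Lemma 1.** *We have*

$$\|B_i\|_{\rm blk}\le C\varepsilon,\qquad\|B_i-B_j\|_{\rm blk}\le C\sqrt\tau\,\delta_{ij},\qquad\|B_*\|_{\rm blk}\le C(\sqrt\tau\lambda_*+\varepsilon^2).$$

*Proof.* Suppose that $\|g\|_{\rm tok}\le a$ and that the conditional means of $g$ are at most $\mu$ in absolute value. Expanding the exponential shows that the conditionally centered version $g^\circ$ satisfies

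$$\mathbb E[e^{\theta g^\circ}\mid y^{t-1}]\le e^{C\theta^2a^2}\qquad(|\theta|\le c/a).$$

Iterating over a block with $\theta=\pm c/(a\sqrt\tau)$ and adding back the means gives

$$\Bigl\|\sum_tg(y_t\mid y^{t-1})\Bigr\|_{\rm blk}\le C(a\sqrt\tau+\mu\tau).$$

Now take $g=b_i-b_j$, allowing $j=0$ with $b_0=0$. The conditional mean of $e^{b_i}-e^{b_j}$ is zero, and

$$|e^{b_i}-e^{b_j}-g|\le|g|\,(e^{|b_i|+|b_j|}-1)\le4\lambda\,|g|\,e^{(|b_i|+|b_j|)/(4\lambda)}.$$

The last exponential has conditional second moment at most 2. Cauchy-Schwarz therefore gives $\mu\le C\lambda\|g\|_{\rm tok}$, which proves the first two claims. Averaging over $i$ gives $\mu\le C\lambda^2$ for $g=\sum_i\alpha_ib_i$, which proves the third. ∎

### B.2 Cumulants of the exponential family

**Lemma 2.** *On the ball of complex additive functions with $\|G\|_{\rm blk}<1/50$, the function $\mathbb Ee^G$ has a holomorphic logarithm $\psi(G)$. It is real for real $G$ and satisfies $|\psi(G)|\le M$.*

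*Proof.* Let $T_kf(s)=\mathbb E[e^{G_k}f(s_k)\mid s_{k-1}=s]$. By Jensen's inequality,

$$\|(T_k-R_k)f\|_\infty\le(2^{1/50}-1)\|f\|_\infty\le\|f\|_\infty/50 .$$

Fix a state $s_k^\circ$ at each block boundary. Starting from $f_M=1$, define

$$\chi_k=T_kf_k(s_{k-1}^\circ),\qquad f_{k-1}=T_kf_k/\chi_k .$$

Suppose that $f_k(s_k^\circ)=1$ and $\operatorname{osc}f_k\le1/4$. Then $\|f_k\|_\infty\le5/4$, so

$$|\chi_k-1|\le\frac14+\frac1{40}=\frac{11}{40},\qquad\operatorname{osc}f_{k-1}\le\frac{1/8+1/20}{29/40}<\frac14 .$$

By induction these bounds hold for all $k$. Since $\mathbb Ee^G=\prod_k\chi_k$, we may take $\psi=\sum_k\operatorname{Log}\chi_k$. Each term is holomorphic and has modulus below 1. ∎

For real $H$, let $\kappa_H$ denote joint cumulants under the law proportional to $p_0e^H$, and write $\kappa=\kappa_0$. These cumulants are the mixed derivatives of $\psi$ at $H$.

Let $\|H\|_{\rm blk}<1/100$ and $m\le4$. Cauchy's estimate on the polydisc with radii $1/(100m\|G^{(l)}\|_{\rm blk})$ gives

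$$\bigl|\kappa_H(G^{(1)},\dots,G^{(m)})\bigr|\le CM\prod_{l=1}^m\|G^{(l)}\|_{\rm blk}.\tag{4}$$

### B.3 Approximation of the KL divergence

Fix $i,j$. Put $S=\ell_i-\ell_j$, $\delta=\delta_{ij}$, and $H_\theta=(1-\theta)B_i+\theta B_j$. The function $\theta\mapsto\psi(H_\theta)$ vanishes at 0 and 1, and its derivative at 0 is $-\mathrm{KL}(p_i,p_j)$. Taylor's formula gives

$$\mathrm{KL}(p_i,p_j)=\int_0^1(1-\theta)\,\kappa_{H_\theta}(S,S)\,d\theta .$$

Next, expand along the segment from 0 to $H_\theta$. The remainder is a fourth cumulant, so (4) and Lemma 1 yield

$$\kappa_{H_\theta}(S,S)=\kappa(S,S)+\kappa(S,S,H_\theta)+O(n\delta^2\varepsilon^2).$$

Since $2\int_0^1(1-\theta)H_\theta\,d\theta=\frac12(B_i+B_j)+\frac16S$, we obtain

$$2\,\mathrm{KL}(p_i,p_j)=\mathrm{Var}\,S+\tfrac12\kappa(S,S,B_i+B_j)+\tfrac16\kappa(S,S,S)+O(n\delta^2\varepsilon^2).\tag{5}$$

Both third cumulants are $O(n\delta^2\varepsilon)$ by (4). This proves Theorem 1. ∎

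Averaging (5) with the same formula for $(j,i)$ gives

$$J(p_i,p_j)=\mathrm{Var}\,S+\tfrac12\kappa(S,S,B_i+B_j)+O(n\delta^2\varepsilon^2).\tag{6}$$

## C Theory of the Corrected Coordinates

We write $\bar G=G-\mathbb EG$. We use the inequality of Rio (2009): for martingale differences $X_k$ and $r\ge2$,

$$\Bigl\|\sum_kX_k\Bigr\|_r^2\le(r-1)\sum_k\|X_k\|_r^2 .\tag{7}$$

### C.1 Projection of a product

Let $G$ be real and additive, and set $U_k(s)=\mathbb E[\sum_{l>k}G_l\mid s_k=s]$. By the Markov property, $\bar G=\sum_kg_k$ with martingale differences

$$g_k=G_k+U_k(s_k)-\mathbb E[G_k+U_k(s_k)\mid s_{k-1}].$$

Each $g_k$ is a function of $(s_{k-1},w_k)$. If all $G_k$ have conditional $L^r$ norm at most $A$, a geometric sum gives $\operatorname{osc}U_k\le4A$. Hence

$$\mathbb E[|g_k|^r\mid s_{k-1}]^{1/r}\le CA,\qquad\|\bar G\|_r\le CA\sqrt{rM}.\tag{8}$$

**Lemma 3.** *For real additive $G,H$, there is a centered additive $Y$ such that $\mathbb E[Y\bar F]=\mathbb E[\bar G\bar H\bar F]$ for every real additive $F$, and*

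$$\|Y\|_r\le Cr^{7/2}\sqrt M\,\|G\|_{\rm blk}\|H\|_{\rm blk}\qquad(r\ge2).$$

*Proof.* Normalize both norms to 1. Let $g_k,h_k,f_k$ be the martingale differences of $G,H,F$. Put $G_{<k}=\sum_{l<k}g_l$, and define $H_{<k}$ likewise. Then

$$\bar G\bar H=\sum_kg_kh_k+\sum_k(g_kH_{<k}+h_kG_{<k}).$$

Define

$$Y=\overline{\sum_kg_kh_k}+\sum_k\bigl(g_k\,\mathbb E[H_{<k}\mid s_{k-1}]+h_k\,\mathbb E[G_{<k}\mid s_{k-1}]\bigr).$$

Up to a constant, $\bar G\bar H-Y$ is the sum of the martingale differences $g_k(H_{<k}-\mathbb E[H_{<k}\mid s_{k-1}])$ and their counterparts with $G,H$ exchanged. Such a term is orthogonal to $f_l$ for $l\ne k$. It is also orthogonal to $f_k$, because the mean of $f_kg_k$ given the past depends only on $s_{k-1}$. This proves the identity.

By (8), the first sum in $Y$ has $L^r$ norm at most $Cr^{5/2}\sqrt M$.

For the second sum, fix $l<k$. Let $X=\mathbb E[h_l\mid s_{k-1}]$, and let $\varphi(s_{k-1})$ be its sign. Since $\mathbb Eh_l=0$, contraction of the oscillation gives

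$$\|X\|_1=\mathbb E\bigl[h_l\,(R_{l+1}\cdots R_{k-1}\varphi)(s_l)\bigr]\le C\,2^{-(k-l)}.$$

Also $\|X\|_{2r}\le Cr$. Hölder's inequality, with weight $1/(2r-1)$ on the $L^1$ norm, gives

$$\|X\|_r\le Cr\,2^{-(k-l)/(2r)}.$$

Summing over $l$ yields $\|\mathbb E[H_{<k}\mid s_{k-1}]\|_r\le Cr^2$, and the same holds for $G$. By the conditional bound in (8), each term of the second sum has $L^r$ norm at most $Cr^3$. These terms are martingale differences, so (7) completes the proof. ∎

### C.2 The corrected representation of the divergence

We have $\bar S=\beta_i-\beta_j$. Define

$$Q_{ij}=\mathbb E\bar S^2+\tfrac12\mathbb E\bigl[\bar S(\beta_i^2-\beta_j^2)\bigr]=\mathrm{Var}\,S+\tfrac12\kappa(S,S,B_i+B_j-2B_*).$$

By (6), (4), and Lemma 1,

$$|J(p_i,p_j)-Q_{ij}|\le|\kappa(S,S,B_*)|+Cn\delta^2\varepsilon^2\le Cn\delta^2(\sqrt\tau\lambda_*+\varepsilon^2).\tag{9}$$

Since $\Pi\bar S=\bar S$,

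$$\mathbb E(z_i-z_j)^2=Q_{ij}+\tfrac1{16}\bigl\|\Pi\bigl(\bar S(\beta_i+\beta_j)\bigr)\bigr\|_2^2 .$$

Apply Lemma 3 to $S$ and $B_i+B_j-2B_*$. The range of $\Pi$ consists of centered additive functions, so the projection above equals $\Pi Y$. Its squared norm is at most $\|Y\|_2^2\le Cn\delta^2\varepsilon^2$.

This proves the first claim of Theorem 2. Subtracting (6) from (5) then gives the second. ∎

### C.3 Estimation of the divergence

Put $\sigma=\sqrt n\lambda$. Let $Y_i$ be given by Lemma 3 with $G=H=\ell_i-\ell_*$. Then

$$\|\beta_i\|_r\le Cr^{3/2}\sigma,\qquad\|Y_i\|_r\le Cr^{7/2}\sigma\varepsilon,\qquad\mathbb E[Y_i\beta_j]=\mathbb E[\beta_i^2\beta_j].$$

Let $\mathbb E_D$ denote the sample mean. For any function $X$, inequality (7) and Markov's inequality give

$$|\mathbb E_DX-\mathbb EX|\le2e\sqrt{r/N}\,\|X\|_r$$

outside an event of probability $e^{-r}$. Take $r=\log(6K^2/\rho)$ and apply a union bound. With probability at least $1-\rho$, these deviations are at most:

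- $C\zeta\sigma$ for all $\beta_i$ and $Y_i$;
- $C\zeta\sigma^2$ for all $\beta_i\beta_j$, $Y_i\beta_j$, and $Y_i^2$;
- $C\zeta\sigma^3$ for all $\beta_i^2\beta_j$.

The vector $\hat{\boldsymbol\beta}_i$ lists the values of $\hat\beta_i=\beta_i-\mathbb E_D\beta_i$ on $D$. Expanding products on the above event gives

$$\begin{aligned}
\mathbb E_D[\hat\beta_i\hat\beta_j]&=\mathbb E[\beta_i\beta_j]+O(\zeta\sigma^2),\\
\mathbb E_D[\hat\beta_i^2\hat\beta_j]&=\mathbb E[\beta_i^2\beta_j]+O(\zeta\sigma^3),\\
\mathbb E_D[Y_i\hat\beta_j]&=\mathbb E[\beta_i^2\beta_j]+O(\zeta\sigma^2).
\end{aligned}$$

By the last two lines, the vector of values of $Y_i$ on $D$ satisfies (3). Minimality of $\boldsymbol h_i$ therefore gives

$$\|\boldsymbol h_i\|^2/N\le\mathbb E_DY_i^2\le C\sigma^2(\varepsilon^2+\zeta).$$

Now expand $\|\hat{\boldsymbol z}_i-\hat{\boldsymbol z}_j\|^2/N$. By (3), replacing $\boldsymbol h_i-\boldsymbol h_j$ with $\hat{\boldsymbol\beta}_i^2-\hat{\boldsymbol\beta}_j^2$ in the cross term costs at most $2\eta$. Hence

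$$\|\hat{\boldsymbol z}_i-\hat{\boldsymbol z}_j\|^2/N=Q_{ij}+O(\sigma^2\varepsilon^2+\eta).$$

Together with (9), this proves Theorem 3. ∎

## D Theory of the State-Weighted Coordinates

We prove Theorem 4, keeping the blocks of Appendix B.1 and the notation $\varepsilon=\sqrt\tau\lambda$. We use two published results.

- Martingale differences satisfy $\mathbb E(\sum_tX_t)^4\le C\,\mathbb E(\sum_tX_t^2)^2$ (Burkholder, 1973).
- If the rows of a stochastic matrix $P$ are pairwise within total variation distance $\theta$, then applying $P$ multiplies every $f$-divergence by at most $\theta$ (Cohen et al., 1993; see also Raginsky, 2016). We use this for squared Hellinger distance and for $\chi^2$. The dual form of the latter is $\mathrm{Var}_\pi(Pf)\le\theta\,\mathrm{Var}_{\pi P}(f)$.

### D.1 Divergences within a block

Let $P,P'$ be the laws of one block under $p,p'\in\mathcal M$, started from the same state. Write $|\cdot|$ for the Euclidean norm of a vector indexed by the block, and put $\Delta=2|\sqrt P-\sqrt{P'}|$.

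**Lemma 4.** *We have $\Delta^2/4\le\mathrm{KL}(P,P')\le C\min\{\varepsilon^2,(1+\varepsilon^2)\Delta^2\}$. If $\varepsilon\le1$, then also*

$$|J(P,P')-\Delta^2|\le C\varepsilon^2\Delta^2,\qquad|\mathrm{KL}(P,P')-\mathrm{KL}(P',P)|\le C\varepsilon\Delta^2 .$$

*Proof.* The lower bound follows from $e^{-v}-1+v\ge(1-e^{-v/2})^2$. On $|v|\le3$, both sides are comparable to $v^2$. So for two laws with log-ratio bounded by 3, the KL divergence, the squared Hellinger distance, and the second moment of the log-ratio agree up to absolute factors.

Under $P$, write

$$L=\log(P/P')=\sum_td_t+\sum_tX_t,$$

where $d_t$ is the next-token KL divergence and the $X_t$ are martingale differences. Then $0\le d_t\le C\lambda^2$, $|X_t|\le4\lambda$, and $\mathbb E_P[X_t^2\mid\text{past}]\le Cd_t$. In particular, $\mathrm{KL}(P,P')=\mathbb E_P\sum_td_t\le C\varepsilon^2$.

Stop the block when the running log-ratio first exceeds 1 in absolute value. The stopped laws have log-ratio bounded by 3. By data processing, their squared Hellinger distance is at most $\Delta^2/4$. Hence their KL divergence and the probability of crossing the threshold are both at most $C\Delta^2$. After a crossing, the remaining $d_t$ sum to at most $C\varepsilon^2$. Thus $\mathrm{KL}(P,P')\le C(1+\varepsilon^2)\Delta^2$.

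Now let $\varepsilon\le1$. Both $\sum_td_t$ and $\sum_tX_t^2$ are bounded by $C\varepsilon^2$ and have mean at most $C\Delta^2$. Using Burkholder's inequality for the fourth moment, we get

$$\mathbb E_PL^2\le C\Delta^2,\qquad\mathbb E_PL^4\le C\varepsilon^2\Delta^2 .$$

Cauchy-Schwarz gives $\mathbb E_P|L|^3\le C\varepsilon\Delta^2$. The same bounds hold under $P'$. Finally, summing over blocks $w$,

$$J(P,P')-\Delta^2=\sum_w4(\sqrt P-\sqrt{P'})^2\Bigl(\frac L4\coth\frac L4-1\Bigr),$$

$$\mathrm{KL}(P,P')-\mathrm{KL}(P',P)=\sum_w(P+P')\Bigl(L-2\tanh\frac L2\Bigr).$$

The summands are bounded in absolute value by $(P+P')L^4/48$ and $(P+P')|L|^3/12$, respectively. ∎

### D.2 Model coordinates

Assume $\varepsilon\le c$. For $p\in\mathcal M$, let $\pi_k$ be the law of the state at the start of block $k$. Let $P_k(\cdot\mid s)$ be the law of that block, and $R_k(\cdot\mid s)$ its law under $p_0$. These kernels also act on functions of the end state. Define

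$$a_k=\sqrt{\pi_k},\qquad u_k=2(\sqrt{P_k}-\sqrt{R_k}),$$

$$V_{M+1}=0,\qquad V_k=|u_k|^2+P_kV_{k+1},\qquad v_k=\tfrac14\sqrt{P_k}\,(V_{k+1}-P_kV_{k+1}).$$

In $v_k$, the first occurrence of $V_{k+1}$ is evaluated at the end state of the block. The map is

$$\Phi(p)=\bigl(a_k(s)\,[u_k(s,w)-v_k(s,w)]\bigr)_{k,s,w}.\tag{10}$$

By Lemma 4, $|u_k|\le C\varepsilon$. Since $\mathrm{TV}(P_k,R_k)\le|u_k|/2$, the rows of each state kernel of $p$ are pairwise within total variation distance $3/4$. Therefore

$$\operatorname{osc}V_k\le C\varepsilon^2,\qquad|v_k|\le C\varepsilon^2 .$$

### D.3 A common reference quantity

Fix $p,p'\in\mathcal M$, and mark the quantities of $p'$ with primes. Unindexed sums run over $(k,s)$, and $\|\cdot\|$ is the Euclidean norm over all indices. Put

$$\Delta=|u-u'|\le C\varepsilon,\qquad\Gamma^2=\tfrac12\sum(\pi+\pi')\Delta^2 .$$

We will show that both $J(p,p')$ and $\|\Phi(p)-\Phi(p')\|^2$ equal $(1+O(\varepsilon^2))\Gamma^2$.

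Insert $\pi_k'P_k$ between $\pi_kP_k$ and $\pi_k'P_k'$. Hellinger contraction and data processing give

$$\|a_{k+1}-a'_{k+1}\|\le\sqrt{3/4}\,\|a_k-a_k'\|+\tfrac12\|a_k'\Delta_k\| .$$

Since $a_1=a_1'$, Young's convolution inequality and then Cauchy-Schwarz yield

$$\|a-a'\|\le C\Gamma,\qquad\sum|\pi-\pi'|\,\Delta=\sum|a-a'|(a+a')\Delta\le C\Gamma^2 .\tag{11}$$

By the chain rule,

$$J(p,p')=\sum\frac{\pi+\pi'}2J(P,P')+\sum\frac{\pi-\pi'}2\bigl[\mathrm{KL}(P,P')-\mathrm{KL}(P',P)\bigr].$$

By Lemma 4, the bracket is $O(\varepsilon\Delta^2)=O(\varepsilon^2\Delta)$. Applying Lemma 4 to the first sum and (11) to the second gives

$$J(p,p')=(1+O(\varepsilon^2))\,\Gamma^2 .\tag{12}$$

### D.4 Cancellation of the first-order error

Let $W=V-V'$ and $g=|u|^2-|u'|^2$. Then

$$W_k=\tilde g_k+P_k'W_{k+1},\qquad\text{where }\ \tilde g_k=g_k+(P_k-P_k')V_{k+1}.$$

Here $|g|\le C\varepsilon\Delta$ and $|\tilde g-g|\le C\varepsilon^2\Delta$. Variance contraction gives

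$$\mathrm{Var}_{\pi'_k}(W_k)^{1/2}\le\|a_k'\tilde g_k\|+\sqrt{3/4}\;\mathrm{Var}_{\pi'_{k+1}}(W_{k+1})^{1/2}.$$

By Young's inequality again, $\sum_k\mathrm{Var}_{\pi_k'}(W_k)\le C\varepsilon^2\Gamma^2$. So the function $\omega_k=W_{k+1}-P_k'W_{k+1}$ satisfies

$$\max|\omega|\le C\varepsilon^2,\qquad\|a'\sqrt{P'}\,\omega\|\le C\varepsilon\Gamma .$$

The definition of $v$ gives

$$4(v-v')-\sqrt{P'}\,\omega=(\sqrt P-\sqrt{P'})(V_{k+1}-PV_{k+1})-\sqrt{P'}\,\bigl[(P-P')V_{k+1}\bigr],$$

and the right side has norm at most $C\varepsilon^2\Delta$ for each $(k,s)$.

In this subsection, a bar denotes the average of a quantity for $p$ and $p'$. We have

$$\Phi(p)-\Phi(p')=\bar a(u-u')+(a-a')\bar u-\bar a(v-v')-(a-a')\bar v .$$

By (11) and the preceding bounds, this differs by a vector of norm at most $C\varepsilon^2\Gamma$ from $Z_1+Z_2-Z_3$, where

$$Z_1=\bar a(u-u'),\qquad Z_2=(a-a')\bar u,\qquad Z_3=\tfrac14a'\sqrt{P'}\,\omega .$$

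Moreover, $\|Z_2\|+\|Z_3\|\le C\varepsilon\Gamma$, and

$$\|Z_1\|^2=\Gamma^2-\tfrac14\|(a-a')\Delta\|^2=(1+O(\varepsilon^2))\Gamma^2 .$$

Thus

$$\|\Phi(p)-\Phi(p')\|^2=\Gamma^2+2\langle Z_1,Z_2\rangle-2\langle Z_1,Z_3\rangle+O(\varepsilon^2\Gamma^2).\tag{13}$$

It remains to show that the two inner products cancel. By (11),

$$4\langle Z_1,Z_2\rangle=\sum(\pi-\pi')g=\sum(\pi-\pi')\tilde g+O(\varepsilon^2\Gamma^2).$$

Substitute $\tilde g_k=W_k-P_k'W_{k+1}$ and shift the index, using $\pi_1=\pi_1'$ and $W_{M+1}=0$. This gives

$$\sum(\pi-\pi')\tilde g=\sum_k\pi_k(P_k-P_k')W_{k+1}=\sum\pi\,\langle P-P',\omega\rangle .\tag{14}$$

Now $P-P'=(u-u')\sqrt{P'}+(\sqrt P-\sqrt{P'})^2$, and the second term contributes $O(\varepsilon^2\Gamma^2)$ to (14). Therefore

$$4\langle Z_1,Z_2-Z_3\rangle=\sum(\pi-\bar aa')\bigl\langle u-u',\sqrt{P'}\,\omega\bigr\rangle+O(\varepsilon^2\Gamma^2).$$

Each inner product on the right is $O(\varepsilon^2\Delta)$. Also $|\pi-\bar aa'|=|a-a'|(a+a'/2)\le|\pi-\pi'|$. By (11), the whole expression is $O(\varepsilon^2\Gamma^2)$. Equations (12) and (13) now prove Theorem 4(a). ∎

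### D.5 Large values of $\tau\lambda^2$

For part (b), we may assume $\varepsilon>c$. Inequality (11) remains valid, because the state kernels contract by assumption.

Use the map $p\mapsto a\sqrt P$, and put $E=\|a\sqrt P-a'\sqrt{P'}\|$. Data processing gives $\|a-a'\|\le E$. By the triangle inequality, $E$ is within $\|a-a'\|$ of both $\|a\Delta\|/2$ and $\|a'\Delta\|/2$. With (11), this gives $c\Gamma\le E\le C\Gamma$.

The chain rule and Lemma 4 give $\Gamma^2/2\le J(p,p')\le C(1+\varepsilon^2)\Gamma^2$. The distortion is therefore at most $C\varepsilon^2$. ∎

## E Details of the Lower Bounds

We prove Theorem 5. In every example, the text consists of independent, identically distributed segments of length $\tau'\le\tau$, followed by any leftover tokens, which are uniform. The state is the completed part of the current segment, so every model has memory time $\tau$. Divergences add over the at least $n/(2\tau')$ segments, and we compute them per segment.

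Each token contains two bits in $\{-1,1\}$. A bit has *bias* $\gamma$ if its mean is $\gamma$. Put $\gamma=\lambda/20$. All conditional biases below lie in $[-\gamma,\gamma]$, including those of mixtures, whose conditional laws are convex combinations of those of their components. This gives the required bounds on $b_i$.

### E.1 Additive error of Euclidean maps

Take $\tau'=\min\{\tau,\lfloor\lambda^{-2}\rfloor\}$, so that a segment has $m=2\tau'$ bits $\xi_1,\dots,\xi_m$. Let $p_0$ be uniform. Let $p_\pm$ have independent bits with bias $\pm\gamma$, and set

$$o=\tfrac12p_0+\tfrac14p_++\tfrac14p_- .$$

Note that $\log p_++\log p_-$ is constant and that $p_++p_--2o=2(o-p_0)$. Expanding $J(p,p')=\langle p-p',\log p-\log p'\rangle$ gives

$$\begin{aligned}
&J(p_+,p_-)-2J(p_+,o)-2J(o,p_-)\\
&\qquad=-\langle p_++p_--2o,\ \log p_++\log p_--2\log o\rangle=4J(o,p_0).
\end{aligned}\tag{15}$$

Let $T=\sum_{k<l}\xi_k\xi_l$. Its mean is 0 under $p_0$ and $\frac12\binom m2\gamma^2$ under $o$. We have $\mathbb E_{p_0}T^2=\binom m2$, and since $m\gamma^2\le1$,

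$$\mathbb E_{p_\pm}T^2=\binom m2\Bigl[1+2(m-2)\gamma^2+\binom{m-2}2\gamma^4\Bigr]\le4\binom m2 .$$

The inequality $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$ and Cauchy-Schwarz yield

$$J(o,p_0)\ge\frac{2(\mathbb E_oT-\mathbb E_{p_0}T)^2}{\mathbb E_oT^2+\mathbb E_{p_0}T^2}\ge\frac1{10}\binom m2\gamma^4 .$$

Summed over segments, (15) is therefore at least $c\,n\tau'\lambda^4$. For squared Hilbert distances, the same combination is at most 0. One of the three errors must be at least a fifth of this gap, which proves (a).

### E.2 Distortion of Euclidean maps

Per segment,

$$J(p_+,p_-)=2m\gamma\log\frac{1+\gamma}{1-\gamma}\in[4m\gamma^2,\,5m\gamma^2].$$

Distortion $A$ requires $J(p_+,p_-)\le A\,[2J(p_+,o)+2J(o,p_-)]$. So (15) gives $A\ge1+c\min\{1,\tau\lambda^2\}$.

For large $\tau\lambda^2$, take $\tau'=\tau$ and $o_\theta=(1-\theta)p_++\theta p_-$. For $\theta\le1/2$, data processing from the mixture label gives

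$$J(o_\theta,o_{\theta/2})\le\frac\theta2\log\frac{2-\theta}{1-\theta}\le\theta .$$

Follow the chain $o_{1/2},o_{1/4},\dots$ until the divergence from $p_+$ is at most 1, and then step to $p_+$. The values of $\sqrt J$ along this finite chain sum to less than 4. A symmetric chain leads from $o_{1/2}$ to $p_-$.

If squared distances are bounded by $J$, the triangle inequality bounds the squared distance between $p_+$ and $p_-$ by 64 per segment. Hence $A\ge m\gamma^2/16\ge c\tau\lambda^2$. The larger of our two bounds is at least $1+c\tau\lambda^2$, after decreasing $c$. This proves (b).

### E.3 Indistinguishable log-likelihood matrices

Now take $\tau'=\tau$ and $m=\lceil\tau/2\rceil$. Call the first bits of tokens $1,\dots,m$ *selectors*, and the second bits of tokens $m,\dots,2m-1$ the *payload*. All selectors precede the payload.

Let $\phi(\theta)$ be the probability that $m$ independent bits of bias $\theta$ have a positive sum. With $l=\lfloor m/2\rfloor$ and $0\le\theta\le\gamma$,

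$$\phi'(\theta)=m2^{-m}\binom{m-1}{l}(1+\theta)^l(1-\theta)^{m-1-l}\ge c\sqrt m .\tag{16}$$

Indeed, the binomial coefficient is central, and the last two factors have product at least $(1-\gamma^2)^{m/2}\ge c$.

Let $d_+$ be the KL divergence with a bit of bias $\gamma$ as first argument and a fair bit as second, and let $d_-$ be the reverse divergence. Both equal $\gamma^2/2+O(\gamma^4)$ and are at least $\gamma^2/2$.

Choose a rational $\gamma_*\in[\lambda_*/40,\lambda_*/20]$. Add to each token an independent uniform symbol whose range has size equal to the denominator of $\phi(\gamma_*)$. In both triples, $p_1$ is uniform. The model $p_2$ is uniform except that, when a *gate* is open, its payload bits are independent with bias $\gamma$.

1. In the first triple, $p_0$ gives the selectors independent biases $\gamma_*$ and is otherwise uniform. The gate is open when the selector sum is positive.
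2. In the second triple, $p_0$ is uniform. The gate is open when the first extra symbol falls in a fixed set of probability $\phi(\gamma_*)$.

Both triples satisfy $\|b_1\|_{\rm tok}\le\lambda_*$. In both, $p_0$ opens the gate with probability $\phi(\gamma_*)$, independently of a fair payload. Since $\ell_1$ is constant and $\ell_2-\ell_1$ depends only on the gate and the payload, $(\ell_1,\ell_2)$ has the same law in the two triples.

However, $J(p_1,p_2)$ per segment equals $m(d_++d_-)\phi(0)$ in the first triple and $m(d_++d_-)\phi(\gamma_*)$ in the second. By (16), these differ by at least $cm^{3/2}\gamma^2\gamma_*$. Summing over segments proves (c).

### E.4 Error of the uncorrected coordinates

Keep the selectors and payload, and let $p_1=p_0$ be uniform. Let $p_2$ give bias $\gamma$ to the selectors, and also to the payload when the selector sum is positive. Per segment, (16) gives

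$$\begin{aligned}
\mathrm{KL}(p_2,p_1)-\mathrm{KL}(p_1,p_2)&=md_+(1+\phi(\gamma))-md_-(1+\phi(0))\\
&\ge cm^{3/2}\gamma^3-Cm\gamma^4 .
\end{aligned}$$

For small $\tau\lambda^2$, the total over segments is at least $cn\sqrt\tau\lambda^3$.

Since $B_1=0$, equations (5) and (6) give, for the whole text,

$$J(p_1,p_2)-\mathrm{Var}(\ell_1-\ell_2)=3\bigl[\mathrm{KL}(p_2,p_1)-\mathrm{KL}(p_1,p_2)\bigr]+O(n\tau\lambda^4).$$

The remainder is at most half the main term when $\tau\lambda^2$ is small enough. This proves (d). ∎
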